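# Counting Constraints and the Size of Linear Programs in Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When bids can be accepted partially, many side constraints on a market can be added to the clearing linear program as extra rows. Sandholm and Suri showed that a limit on the number of winners and XOR-constraints are exceptions unless $\mathcal P=\mathcal{NP}$. We determine, with no complexity assumption, how closely linear programs can approximate a winner limit or disjoint XOR-lists. The programs may use auxiliary variables and depend arbitrarily on the bundles, but prices enter only the objective.

Let $\psi$ be the inverse of the factorial. In combinatorial auctions with $m$ items, partial acceptance and free disposal, the best worst-case ratio of a polynomial-size program is $\psi(m)\pm O(1)$. For fixed $0<\delta<1$ and at most $m^{\log m}$ bids, the best ratio with $2^{m^\delta}$ inequalities is $\psi(m^{1-\delta})\pm O(1)$. With singleton bids, $b$ bidders and at most $k$ winners, beating $e/(e-1)$ by a constant takes $b^{\Omega(k)}$ inequalities, provided that $k$ is large and $b$ is at least a suitable power of $k$. In reverse auctions with a winner limit, even a subexponential ratio takes $2^{\Omega(m)}$ inequalities.

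## 1 Introduction

A combinatorial auction with partially acceptable bids is cleared by a linear program (LP). Sandholm and Suri [21] showed that this remains true under a long list of practical side constraints. They also identified two constraints that make clearing $\mathcal{NP}$-complete: a limit on the number of winners, and XOR-constraints. Both count a bid in full however little of it is accepted. They concluded that no polynomial-size LP can do such counting unless $\mathcal P=\mathcal{NP}$, and noted that the usual encoding of XOR by dummy items [12; 18] fails.

In this paper we ask how well an LP of a given size can count. Let
$$\psi(y)=\max\{g\in\mathbb N: g!\le y\}=(1+o(1))\frac{\ln y}{\ln\ln y}.$$
Consider auctions with $m$ items, partial acceptance, free disposal, and a winner limit or disjoint XOR-lists. Among LPs whose constraints do not depend on the prices, the best worst-case ratios are as follows. Here $0<\delta<1$ is fixed.

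| Size of the LP | Number of bids | Best ratio |
|---|---|---|
| polynomial | polynomial | $\psi(m)\pm O(1)$ |
| $2^{m^\delta}$ | at most $m^{\log m}$ | $\psi(m^{1-\delta})\pm O(1)$ |
| $2^{m^\delta}$ | polynomial | $(1-\delta\pm o(1))\ln m/\ln\ln m$ |

For XOR-lists, the first row is attained by the dummy-item LP. Thus no polynomial-size formulation improves on its worst-case ratio by more than an additive constant. For singleton bids we find a jump instead of a gradual tradeoff: beating the standard LP is about as expensive as listing all sets of winners.

We use the extended formulation model [25; 3]. Unconditional lower bounds in this model are known for cliques, independent sets, vertex covers, matchings and constraint satisfaction [11; 4; 13; 2; 20; 5; 17]. A recent preprint obtains exponential bounds for linear and semidefinite formulations through bounded independence [26]. Ratios of order $\log m/\log\log m$ are familiar from routing with congestion [19; 6]. Set cover has a similar tradeoff between running time and ratio, with a conditional lower bound [8; 9]. To our knowledge, no tradeoff between LP size and ratio was known for the constraints studied here.

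The closest earlier work is that of Kothari, Meka and Raghavendra [17], which builds on [14]. They prove lower bounds of the form $2^{N^{c}}$, for a small constant $c$, for approximating constraint satisfaction on $N$ variables. Section 3 adapts their method to a large field. Two further ingredients give the tight tradeoff. First, the large alphabets that the method needs are paid for in bids, while the number of items grows only with the logarithm of the alphabet size. Second, we estimate the probability that a random item is oversold up to a factor polynomial in the ratio.

We first define the markets and give the construction behind all of the lower bounds. We then treat singleton bids, combinatorial auctions, and reverse auctions in turn.

## 2 Markets with Counting Constraints

There are $m$ items and $n$ bids. Bid $j$ has a nonempty bundle $S_j$ and a price $p_j\ge0$, and it is accepted to an extent $x_j\in[0,1]$. The *load* of an item is the sum of $x_j$ over the bids that contain it. We write $\log$ for $\log_2$.

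**Definition 1 (COUNTING)** *The bids are partitioned into groups, and the groups into classes. Each class has a positive integer cap. A vector $x$ is feasible if every load is at most 1 and, in each class, the number of groups containing a bid with $x_j>0$ is at most the cap. $\mathrm{OPT}(p)$ is the maximum of $p\cdot x$ over feasible $x$.*

In MAX-WINNERS, the groups are the bidders, and there is one class, with cap $k$. In XOR-LISTS, each group is a single bid and each cap is 1. This is the OR-of-XORs bidding language. The definition also covers XOR-of-ORs [18]. It does not cover arbitrary graphs of pairwise XOR-constraints, which encode independent set [21].

**Definition 2 (RELAXATION)** *Fix the bundles and the side constraints. A relaxation is a polyhedron in the variables $x$ and any auxiliary variables, whose projection contains every feasible $x$. Its size is its number of inequalities. It has ratio $\rho$ if, for every $p\ge0$, the maximum of $p\cdot x$ over it is at most $\rho\cdot\mathrm{OPT}(p)$.*

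A relaxation need not be efficiently constructible. This is why it must be fixed before the prices: otherwise the single row $p\cdot x\le\mathrm{OPT}(p)$ would suffice.

## 3 A Construction that Defeats Small Linear Programs

Throughout this section, $3\le r\le B\le\ell$ are integers,
$$N=4\ell B^{48},\qquad k=B^7N,$$
and $q\ge k$ is a prime.

### 3.1 Clauses, Tickets, and Items

Let $V$ consist of $r$ disjoint blocks of $N$ variables over $\mathbb F_q$. Let $\mathcal C\subseteq\mathbb F_q^r$ be the two-dimensional space of arithmetic progressions. Any two coordinates of $\mathcal C$ can be set freely, so every nonzero vector of $\mathcal C^\perp$ has at least three nonzero entries.

A *clause* $c$ consists of one variable from each block and a shift $\omega_c\in\mathbb F_q^r$. Write $z_c$ for the restriction of $z\in\mathbb F_q^V$ to these variables. The clause is *satisfied* if $z_c\in\omega_c+\mathcal C$. We use $k$ clauses, and $\mathrm{sat}(z)$ is the number that $z$ satisfies.

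For a family $\lambda=(\lambda_c)$ of vectors in $\mathcal C^\perp$, one per clause, let $|\lambda|$ be the number of nonzero members. Define $\partial\lambda\in\mathbb F_q^V$ by $\partial\lambda\cdot z=\sum_c\lambda_c\cdot z_c$, and let $|\partial\lambda|$ be the size of its support.

**Lemma 3.1** *The clauses can be chosen so that the following hold.*

1. *If $|\lambda|\le4\ell$, then $|\partial\lambda|\ge|\lambda|/2$.*
2. *Give each variable any list of at most $B^4$ field elements. Then at most $k/B$ clauses have a satisfying tuple with three entries in the corresponding lists.*

PROOF. Choose the variables of the clauses uniformly and independently. Reveal the $rg$ variable occurrences of $g\le4\ell$ fixed clauses in order. The probability that at least $h=\lceil5g/4\rceil$ of them repeat an earlier variable is at most
$$\binom{rg}{h}(g/N)^h\le(eBg/N)^{5g/4}.$$
There are at most $(ek/g)^g$ sets of $g$ clauses. The product of the two bounds is $\big(e^{9/4}B^{33/4}(g/N)^{1/4}\big)^g\le6^{-g}$. So we can fix the variables so that any $g\le4\ell$ clauses have at most $5g/4$ repeats.

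Among such clauses, at most $5g/2$ occurrences belong to a variable that occurs more than once. A family with $|\lambda|=g$ has at least $3g$ nonzero entries, so at least $g/2$ of them cannot cancel. This proves part 1.

Now choose the shifts uniformly and independently. For fixed lists, each clause has a tuple as in part 2 with probability at most $r^3B^{12}/q\le B^{15}/q$. The probability that $k/B=B^6N$ clauses do is at most
$$(eB^{16}/q)^{B^6N}\le q^{-B^6N/2}.$$
It suffices to consider lists of size exactly $B^4$, and there are at most $q^{B^5N}$ choices of these. A union bound proves part 2. □

Fix these clauses. Let $\Sigma=\mathbb F_q^{80}$ be the set of *labels*, and put $Q=q^{80}$.

**Definition 3 (TICKETS)** *A ticket is a clause together with a label for each of its variables. A key is a vector $\alpha\in(\Sigma\setminus\{0\})^V$. A ticket with labels $\sigma_v$ is valid for $\alpha$ if the values $\langle\alpha_v,\sigma_v\rangle$ satisfy its clause. A labeling $\beta\in\Sigma^V$ selects the $k$ tickets that agree with it, one per clause.*

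Tickets will be bidders, keys will determine prices, and labelings will give feasible allocations. There are $kQ^r\le q^{81r}$ tickets. Put $z(\alpha,\beta)_v=\langle\alpha_v,\beta_v\rangle$. The number of tickets that are selected by $\beta$ and valid for $\alpha$ is $\mathrm{sat}(z(\alpha,\beta))$.

Let $\deg v$ be the number of clauses that contain $v$. Given a set $W$ of tickets, call a label *rare at $v$* if at most $(\deg v)/B^3$ clauses have a ticket in $W$ with that label at $v$.

**Lemma 3.2** *Let $W$ consist of tickets valid for one key $\alpha$, with at most $B$ tickets per clause. Outside at most $k/B$ exceptional clauses, every ticket of $W$ has a rare label at $r-2$ or more of its variables.*

PROOF. At most $B^4$ labels $\sigma$ are not rare at $v$. Apply part 2 of Lemma 3.1 to the lists of their values $\langle\alpha_v,\sigma\rangle$. □

Our items are random versions of Feige's partition systems [10].

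**Definition 4 (RANDOM-ITEM)** *Given an integer $t$, choose a variable $v$ with probability $(\deg v)/(rk)$. Choose clauses $c_1,\dots,c_t$ containing $v$ uniformly and independently, and a uniformly random map $\phi:\Sigma\to\{1,\dots,t\}$. A ticket wants this item if it has some label $\sigma$ at $v$ and its clause is $c_{\phi(\sigma)}$.*

Among the tickets selected by any labeling, exactly one wants the item. A fixed ticket wants it with probability $1/k$, to which each of its variables contributes $1/(rk)$. Each $c_i$ is uniform over all $k$ clauses.

### 3.2 The Size Bound

The following is a large-field variant of the lifting theorem of [17]. We prove it in full.

**Theorem 3.3** *Suppose that a polyhedron with $S$ inequalities contains a point $x^\beta$ for each labeling $\beta$. Let $\theta<k$. Suppose that for each key $\alpha$ there is an affine function $f_\alpha$ that is at most $\theta$ on the polyhedron and satisfies $f_\alpha(x^\beta)=\mathrm{sat}(z(\alpha,\beta))$ for all $\beta$. Then*
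$$S+1\ge q^\ell\,\frac{k-\theta}{2k}.$$
*In particular, $S\ge q^{\ell-2}$ if $\theta=k-1$.*

We need two lemmas. A *rectangle* is a product set $A\times A'\subseteq\Sigma^V\times\Sigma^V$. A *cell* is a nonempty rectangle together with a set $I\subseteq V$ of *fixed* variables, such that $\alpha_I$ and $\beta_I$ are constant on the rectangle. The cell is *spread* if, for every nonempty $J\subseteq V\setminus I$, each value of $\alpha_J$ and each value of $\beta_J$ has probability at most $Q^{-0.8|J|}$ at a uniform point of the cell.

Partitions into spread cells are due to [14; 17]. The proof below also uses an accounting idea from [15].

**Lemma 3.4** *Every rectangle can be partitioned into spread cells with $|I|\le\ell/2$ and a discarded set of uniform measure at most $2^\ell q^{-4\ell}$.*

PROOF. Start with $I=\emptyset$. A cell with $|I|>\ell/2$ is discarded. Any other cell is processed as follows.

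While the remainder of the cell is nonempty and not spread, take a violation, say a value $\xi$ of $\alpha_J$. (The other side is symmetric.) Remove all points with $\alpha_J=\xi$. Split the removed points by the value of $\beta_J$ into children with fixed set $I\cup J$. The remainder is still a rectangle. If the final remainder is nonempty, it is one of the spread cells. The children are treated recursively.

A cell has density $\Delta=|A||A'|/Q^{2|V\setminus I|}\le1$. Give it the potential
$$Z=(Q^{0.2|I|}/\Delta)^{1/2}.$$
Consider a uniform point of the cell that falls into a child. Let $U$ be the fraction of the cell that remained just before the point was removed. Let $P$ be the probability of the point's value of $\beta_J$ in that remainder. The child has density at least $\Delta UQ^{0.2|J|}\cdot Q^{|J|}P$. Its potential is therefore at most
$$Z\cdot U^{-1/2}(Q^{|J|}P)^{-1/2}.$$

Given the removal step, $(Q^{|J|}P)^{-1}$ has expectation at most 1, and hence so does its square root. If $U_1>U_2>\cdots$ are the successive remaining fractions, then
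$$\sum_i(U_i-U_{i+1})U_i^{-1/2}\le\int_0^1u^{-1/2}\,du=2.$$

Follow a uniform point of the original rectangle through the recursion. Set its potential to 0 when it ends in a spread cell, and freeze the potential when it is discarded. The expected potential at most doubles in each generation, and there are at most $\ell/2+1\le\ell$ generations. Discarded cells have potential at least $Q^{\ell/20}=q^{4\ell}$. If the original rectangle has measure $\Delta_0$, the discarded measure is thus at most $\Delta_0\cdot2^\ell\Delta_0^{-1/2}q^{-4\ell}$. □

Next we build a signed density under which every clause appears satisfied, following [16; 22; 24]. Let $\chi(y)=\exp(2\pi\mathrm iy/q)$, and put
$$\mathcal L=\{\lambda:|\lambda|\le2\ell,\ |\partial\lambda|\le\ell\},\qquad D(z)=\sum_{\lambda\in\mathcal L}\chi\Big(\sum_c\lambda_c\cdot(z_c-\omega_c)\Big).$$
The function $D$ is real because $\mathcal L=-\mathcal L$. Part 1 of Lemma 3.1 has three consequences.

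* The map $\partial$ is injective on $\mathcal L$. Hence $|D|\le(|V|q)^\ell\le q^{2\ell}$.
* For $|I|\le\ell$, the set $\mathcal L_I=\{\lambda\in\mathcal L:\operatorname{supp}\partial\lambda\subseteq I\}$ is a subspace. Indeed, a sum of two members has at most $4\ell$ nonzero components, and therefore at most $2|I|$.
* For uniform $z$, we have $\mathbb E D=1$ and $\mathbb E[D\cdot\mathrm{sat}]=k$. For the second identity, write the indicator that $c$ is satisfied as the average of $\chi(\eta\cdot(z_c-\omega_c))$ over $\eta\in\mathcal C^\perp$. For each $\eta$, the only term of $D$ that survives the expectation has $\lambda_c=-\eta$ and all other components zero. This $\lambda$ lies in $\mathcal L$ because $r\le\ell$, and it contributes 1.

For a function $F$ on $\Sigma^V\times\Sigma^V$, let $\Phi(F)=\mathbb E[D(z(\alpha,\beta))F(\alpha,\beta)]$, where $\alpha$ and $\beta$ are independent and uniform in $\Sigma^V$.

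**Lemma 3.5** *Every rectangle $R$ satisfies $\Phi(\mathbf 1_R)\ge-q^{-\ell}$.*

PROOF. Consider a spread cell with $|I|\le\ell/2$. On this cell $z_I$ is constant. Group the terms of $D$ by the restriction $\gamma$ of $\partial\lambda$ to $V\setminus I$. This gives
$$D=\sum_\gamma d_\gamma\,\chi(\gamma\cdot z_{V\setminus I})$$
with constant coefficients $d_\gamma$.

The coefficient $d_0$ is the sum of a character over the subspace $\mathcal L_I$, so $d_0\ge0$. Let $\gamma$ have support $J$. If $|J|\le\ell/2$, its group is empty or is a coset of $\mathcal L_I$ in $\mathcal L_{I\cup J}$, so $|d_\gamma|\le d_0$. In all cases, injectivity gives $|d_\gamma|\le q^{\ell/2}$.

The matrix $\chi(\sum_{v\in J}\gamma_v\langle\alpha_v,\beta_v\rangle)$, indexed by $\alpha_J$ and $\beta_J$, has orthogonal rows and operator norm $Q^{|J|/2}$. The distributions of $\alpha_J$ and $\beta_J$ on the cell each have Euclidean norm at most $Q^{-0.4|J|}$. So the average of $\chi(\gamma\cdot z_{V\setminus I})$ over the cell has modulus at most $Q^{-0.3|J|}=q^{-24|J|}$.

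At most $q^{2g}$ vectors $\gamma$ have support size $g$. The average of $D$ over the cell is therefore at least
$$d_0\Big(1-\sum_{g\ge1}q^{-22g}\Big)-q^{\ell/2}\sum_{g>\ell/2}q^{-22g}\ge-q^{-10\ell}.$$
Lemma 3.4 and $|D|\le q^{2\ell}$ now give $\Phi(\mathbf 1_R)\ge-q^{-10\ell}-2^\ell q^{-2\ell}\ge-q^{-\ell}$. □

PROOF OF THEOREM 3.3. We use the standard factorization and separation arguments [25; 3; 20]. Let $F(\alpha,\beta)=\theta-\mathrm{sat}(z(\alpha,\beta))$ when $\alpha$ is a key, and let $F=0$ otherwise.

By LP duality, $\theta-f_\alpha$ equals, on the polyhedron, a nonnegative combination of the $S$ slacks and the constant 1. Evaluating at $x^\beta$ writes $F$ as a sum of $S+1$ nonnegative matrices of rank at most one. Each has entries at most $k$. By thresholding its two factors, each is its largest entry times an average of rectangle indicators. Lemma 3.5 gives $\Phi(F)\ge-(S+1)kq^{-\ell}$.

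On the other hand, a uniform $\alpha$ is a key with probability at least $1-|V|/Q\ge1/2$. For each key, $z(\alpha,\beta)$ is uniform. Hence $\Phi(F)\le-(k-\theta)/2$, and the bound follows. The last claim uses $k\le q$. □

The same proof covers mixed-integer programs with $g$ binary variables, with $2^g(S+1)$ in place of $S+1$. One applies duality separately for each setting of those variables.

## 4 Singleton Bids

Consider MAX-WINNERS with $b$ bidders and bids on single items. The standard facility location LP has ratio $e/(e-1)$ [7]. Taking the convex hull over all sets of $k$ winners gives an exact LP whose size is $b^k$ times a polynomial [1]. We show that, up to the constant in the exponent, there is nothing useful in between.

**Theorem 4.1** *For every $\epsilon>0$ there is a $c>0$ with the following property. For all $k\ge1/c$ and $b\ge k^{1/c}$, there is a MAX-WINNERS auction with singleton bids, $b$ bidders, limit $k$, and $O_\epsilon(k\log b)$ items, in which every relaxation of ratio $e/(e-1)-\epsilon$ has size at least $b^{ck}$. This holds whether or not bids can be accepted partially.*

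PROOF. Take $\eta>0$ small in terms of $\epsilon$, and put $t=r=\lceil1/\eta\rceil$ and $B=t^3$. Suppose first that $k=4\ell B^{55}$ for an integer $\ell$. Let $q$ be the largest prime with $q^{81r}\le b$. For small $c$ we have $\ell\ge B$ and $q\ge k$, so Section 3 applies.

Let $W$ be a set of at most $k$ tickets valid for one key. We claim that a random item is wanted by some ticket of $W$ with probability at most $1-1/e+O(\eta)$.

At most $k/B$ clauses have more than $B$ tickets in $W$. Delete their tickets, and apply Lemma 3.2 to the remaining set $W'$. Call the deleted and the exceptional clauses *bad*. The probability that some $c_i$ is bad is at most $2t/B$. The probability that a ticket of $W$ outside the bad clauses wants the item through a label that is not rare is at most $k\cdot2/(rk)=2/r$.

Let $L_i$ be the set of rare labels at $v$ among the tickets of $c_i$ in $W'$. Then $|L_i|\le B$ and $\mathbb E|L_i|\le1$. Two given sets $L_i$ intersect with probability at most $B\cdot B^{-3}$. When all of them are disjoint, the probability that $\phi(\sigma)\ne i$ for all $i$ and all $\sigma\in L_i$ is $(1-1/t)^{\sum_i|L_i|}$. By Jensen's inequality, this event has overall probability at least $(1-1/t)^t-t^2/B^2$. The claim follows.

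Sample $m=\lceil4k\ln b/\eta^2\rceil$ items independently. Apply Hoeffding's inequality to the at most $(b+1)^k$ sets $W$, and Chernoff's inequality to the at most $b$ tickets. We obtain a sample in which every such $W$ wants at most $(1-1/e+O(\eta))m$ items, and every ticket wants at least $(1-\eta)m/k$ items.

Each ticket is a bidder who bids on every item that it wants. Under key $\alpha$, a valid ticket divides a total price of 1 equally among its bids. All other bids have price 0, including those of any bidders added to bring the number to $b$. The optimal revenue is then at most $(1-1/e+O(\eta))k$, even with partial acceptance. So a relaxation of the stated ratio has value at most $k-1$.

For each labeling $\beta$, accepting all bids of the selected tickets is feasible and earns $\mathrm{sat}(z(\alpha,\beta))$. Theorem 3.3 gives size at least $q^{\ell-2}\ge b^{ck}$.

For a general limit, build the auction for the nearest multiple of $4B^{55}$ below it. Each extra winner adds at most 1 to the revenue, which the $O(\eta)k$ term absorbs. □

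## 5 Combinatorial Auctions

We prove the positive results for all COUNTING markets. We prove the negative result for two special cases: MAX-WINNERS with one bid per bidder, and XOR-LISTS.

### 5.1 Ratios that a Linear Program Can Achieve

**Definition 5 (BASIC-LP)** *There are variables $x_j\ge0$ for the bids and $y_i\in[0,1]$ for the groups. Every item has load at most 1, and group $i$ contributes at most $y_i$ to each load. In each class, the $y_i$ sum to at most the cap.*

This relaxation has size $O(nm)$. For XOR-LISTS its projection is the dummy-item LP. We analyze it by randomized rounding [19].

**Proposition 5.1** *If every bundle has at most $d$ items, BASIC-LP has ratio $\psi(d)+4$.*

PROOF. Put $K=\psi(d)+3$. Then $d<(K-2)!\le(K/e)^K$, since $K\ge4$ and $K!\le e\sqrt K(K/e)^K$.

Let $(x,y)$ be a solution. Apply Srinivasan's rounding [23] independently in each class. It gives a random set of groups that respects the caps, contains group $i$ with probability $y_i$, and contains any family of groups with probability at most the product of their $y$-values. Put $x'_j=x_j/y_i$ if $j$ lies in a chosen group $i$, and $x'_j=0$ otherwise.

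Fix an item. If chosen, group $i$ adds some $a_i\le1$ to its load, and $\sum_iy_ia_i\le1$. Condition on group $i$ being chosen, and let $Y$ be the load from the other groups. Expanding the product and using the correlation bound gives
$$\mathbb E K^Y\le\prod_{i'\ne i}\big(1+y_{i'}(K^{a_{i'}}-1)\big)\le e^{K-1}.$$
The largest such load among $d$ items thus has expectation at most $\log_K(de^{K-1})\le K$.

Divide each $x'_j$ by the largest load in $S_j$, if that load exceeds 1. The result is feasible. By Jensen's inequality, its $j$th entry has expectation at least $x_j/(K+1)$. □

Large bundles can be handled by enumeration, because their total acceptance is small.

**Theorem 5.2** *For every $d\ge1$, every COUNTING market has a relaxation of ratio $\psi(d)+14$ and size $(n+m)^{O(1+m\log(2m)/d)}$.*

PROOF. Call a bid *large* if its bundle has more than $d$ items. Put $\Lambda=\ln(4m)$ and $h=1+\lfloor4\Lambda m/d\rfloor$. Let $G$ be the convex hull of the feasible vectors supported on at most $h$ large bids. These vectors form a union of at most $(n+1)^h$ polytopes, each with $O(n+m)$ inequalities. By [1], $G$ has an extended formulation of size $O((n+1)^h(n+m))$.

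We show that every feasible $x$ supported on large bids lies in $10G$. Note that $\sum_jx_j\le m/d$. Sample each bid independently with probability $\min(1,\Lambda x_j)$. Give a sampled bid the weight $x_j$ divided by that probability.

Condition on bid $j$ being sampled. On a given item, bid $j$ contributes at most 1, and the other bids sampled with certainty contribute at most 1 together. The rest contribute more than 3 with probability at most $e^{(e-1)\Lambda-3\Lambda}\le1/(4m)$. By Markov's inequality, more than $h$ bids are sampled with probability at most $1/4$. So with probability at least $1/2$, all loads are at most 5 and at most $h$ bids are sampled.

Output the weights divided by 5 when these two conditions hold, and output 0 otherwise. The expected output lies in $G$ and dominates $x/10$. Since $G$ is closed under decreasing coordinates toward 0, we have $x\in10G$.

The product of $10G$ with BASIC-LP on the remaining bids is the required relaxation. □

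### 5.2 Ratios that a Linear Program Cannot Achieve

**Theorem 5.3** *There is an integer constant $C$ with the following property. For all integers $s\ge\rho\ge C$ and $3\le r\le\rho$, there is a MAX-WINNERS auction with one bid per bidder, at most $s^{Cr}$ bids, and at most*
$$s\,(\rho+C)!\,\Big(\frac r{r-2}\Big)^\rho$$
*items, in which every relaxation of ratio $\rho$ has size at least $2^s$. The same holds with XOR-LISTS in place of the winner limit.*

We use Section 3 with
$$T=\rho+1,\qquad B=T^3,\qquad t=T^5,\qquad \ell=B+\lceil s/\log s\rceil,$$
and a prime $q\in[ks,2ks]$. Put $a=1-2/r\ge1/3$. We assume throughout that $T$ is large.

Call a nonnegative vector $x$ on the tickets *excessive* if:

* its support consists of at most $k$ tickets, all valid for one key;
* its entries are multiples of $1/B$ and sum to at most 1 in each clause;
* its total is at least $k/T+2k/B$.

**Lemma 5.4** *If $x$ is excessive, then with probability at least $a^T/(T!\,T^{O(1)})$ the tickets that want a random item have total $x$-value greater than 1.*

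PROOF. We find many variables at which the weights are high, and then count the ways to overload an item at such a variable.

*Finding the variable.* The support has at most $B$ tickets per clause. Apply Lemma 3.2 and delete the exceptional clauses. A total of at least $k/T+k/B$ remains. For each remaining ticket, mark exactly $r-2$ variables at which its label is rare.

A *slot* at $v$ is a pair $(c,\sigma)$ such that some remaining ticket of clause $c$ has $v$ marked and has label $\sigma$ there. Its *weight* is the total $x$-value of those tickets, which is at most 1. Let $\nu_v$ be the number of slots at $v$ divided by $\deg v$. Let $\mu_v\le1$ be their total weight divided by $\deg v$. For the variable $v$ of a random item,
$$\mathbb E\nu_v\le a,\qquad\mathbb E\mu_v\ge a(1/T+1/B).$$

Put $\kappa=1/\ln(T/a)$. The quantity $T\mu_v-(1-\kappa)\nu_v-\kappa a$ is at most $T$ and has expectation at least $a/T^2$. It is therefore nonnegative with probability at least $1/(3T^3)$.

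Fix such a $v$, drop the subscript, and write $u=\nu/a$. Then $\nu\ge\mu\ge\kappa a/T\ge T^{-2}$, and the mean slot weight is at least $(1-\kappa+\kappa/u)/T$. We define a number $H$ in two cases.

If $u\le6$, let $H=T/(1-\kappa+\kappa/u)$. We have $\ln((1-\kappa)u+\kappa)\ge(1-\kappa)\ln u\ge(1-\kappa)(1-1/u)$. Hence
$$\ln\frac H{e\nu}=\frac1\kappa-1-\ln((1-\kappa)u+\kappa)\le\Big(\frac1\kappa-1\Big)\frac TH.$$

If $u>6$, let $H=T/(1-\kappa)$. Discard the lightest slots, updating $\nu$ and $u$, until $3\le u\le6$. This is possible because each slot contributes at most 3 to $u$, and it does not lower the mean weight. Now $(1-\kappa)u\ge e$, so
$$\ln\frac H{e\nu}\le\frac1\kappa-2\le\Big(\frac1\kappa-1\Big)\frac TH.$$

In both cases the mean weight is at least $1/H$, we have $T^{-2}\le\nu\le6$, and
$$(e\nu/H)^H\ge(ea/T)^T\ge a^T/T!.$$

Let $K=\lceil H\rceil+1\le2T$. On the interval $[H,K]$, the derivative of $y\ln(e\nu/y)$ is $\ln(\nu/y)\ge-\ln(2T^3)$. Together with $K!\le e\sqrt K(K/e)^K$, this gives
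$$\frac{\nu^K}{K!}\ge\frac{a^T}{T!\,T^{O(1)}}.\tag{1}$$

*Counting overloads.* Draw $K$ slots at $v$ uniformly and independently. Their total weight is at most $2T$ and has mean at least $K/H\ge1+1/(2T)$. So it exceeds 1 with probability at least $1/(4T^2)$. Because the labels are rare, two of the drawn slots share a label with probability at most $K^2/(B^3\nu)\le4T^{-5}$. Call an ordered $K$-tuple of slots *good* if its labels are distinct and its total weight exceeds 1. At least a $1/(8T^2)$ fraction of the tuples are good.

Now draw $c_1,\dots,c_t$ and $\phi$. A *hit* is an index $i$ together with a slot $(c,\sigma)$ such that $c_i=c$ and $\phi(\sigma)=i$. A *witness* is a set of $K$ hits with distinct indices whose slots, in index order, form a good tuple. If there is a witness, the tickets in its slots all want the item and have total value greater than 1.

Let $X$ be the number of witnesses. Since $t\ge K^2$,
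$$\mathbb EX\ge\binom tK\frac{(\nu\deg v)^K}{8T^2}(t\deg v)^{-K}\ge\frac{\nu^K}{16T^2K!}.\tag{2}$$

Condition on the occurrence of a particular witness $w$. The unused indices give at most $\nu\le6$ hits in expectation. The used indices give at most $KB/t\le1$ further hits in expectation, because a clause has at most $B$ slots at $v$. So with probability at least $1/2$ there are at most 14 further hits. In that case $X\le\binom{K+14}{K}\le(K+1)^{14}$. Therefore
$$\Pr[X>0]=\sum_w\Pr[w]\,\mathbb E[1/X\mid w]\ge\frac{\mathbb EX}{2(K+1)^{14}}.$$
Combine this with (1), (2), and the probability $1/(3T^3)$ of a suitable variable. □

PROOF OF THEOREM 5.3. Let $n\le q^{81r}$ be the number of tickets, and let $\pi_0$ be the probability bound of Lemma 5.4. There are at most $(nB+1)^k$ excessive vectors. Hence some sample of $\lceil2k\ln(nB+1)/\pi_0\rceil$ random items contains an overloaded item for each of them. Fix such a sample, and add one item for each clause.

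Each ticket is a bidder with one bid. Its bundle consists of the item of its clause and all sampled items that it wants. At most $k$ bidders may win. Under key $\alpha$, valid tickets have price 1 and the others have price 0. Accepting the tickets selected by $\beta$ is feasible and earns $\mathrm{sat}(z(\alpha,\beta))$.

Take any feasible vector, keep only the valid tickets, and round the entries down to multiples of $1/B$. This loses at most $k/B$ in revenue. The result overloads no item, so it is not excessive. It meets the first two conditions of that definition, so it must fail the third. Thus $\mathrm{OPT}\le k/T+3k/B$ under every key. A relaxation of ratio $\rho=T-1$ then has value at most
$$k(1-1/T+3/T^2)\le k-1.$$
By Theorem 3.3, its size is at least $q^{\ell-2}\ge2^s$.

Since $s\ge\rho$, we have $q=s^{O(1)}$, $n=s^{O(r)}$, and $k\ln(nB+1)\le sT^{O(1)}$. The number of items is therefore at most $s\,T!\,T^{O(1)}a^{-T}$, which is within the stated bound for large $C$.

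For XOR-LISTS, put the bids of each clause in one list and drop the winner limit. The feasible set can only shrink, and it still contains the allocations given by labelings. So the same proof applies. □

### 5.3 The Tradeoff

**Corollary 5.5** *Fix $0<\delta<1$ and let $m$ be large. The following hold for MAX-WINNERS, and for XOR-LISTS, on $m$ items.*

1. *BASIC-LP has ratio $\psi(m)+4$. Some auction with $m^{O(1)}$ bids requires ratio $\psi(m)-O(1)$ from every relaxation of size at most $m^{\log m}$.*
2. *Over auctions with at most $m^{\log m}$ bids, the best worst-case ratio of relaxations of size at most $2^{m^\delta}$ is $\psi(m^{1-\delta})\pm O(1)$.*
3. *Over auctions with at most $m^{3C}$ bids, that ratio is $(1-\delta\pm o(1))\ln m/\ln\ln m$.*

PROOF. When $y\ge m^{\Omega(1)}$, multiplying $y$ by a fixed power of $\log m$ changes $\psi(y)$ by $O(1)$. The upper bounds now follow from Proposition 5.1, and from Theorem 5.2 with $d=m^{1-\delta}\log^4m$.

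For the lower bounds, apply Theorem 5.3 and pad with unused items. Use $s=\lceil\log^2m\rceil+1$ in part 1, and $s=\lceil m^\delta\rceil+1$ in parts 2 and 3.

In parts 1 and 2, take $r=\rho=\psi(m/(27s))-C$, and note that $(r/(r-2))^r\le27$. The bound $s^{C\rho}$ on the number of bids is $m^{O(1)}$ in part 1 and at most $m^{\log m}$ in part 2.

In part 3, take $r=3$ and $\rho=\lfloor(1-\delta-\epsilon)\ln m/\ln\ln m\rfloor$ for any small fixed $\epsilon>0$. Then $s(\rho+C)!\,3^\rho=m^{1-\epsilon+o(1)}\le m$. □

## 6 Combinatorial Reverse Auctions

In a reverse auction the buyer minimizes $p\cdot x$. Every load must be at least 1, or exactly 1 if there is no free disposal. A relaxation has ratio $\rho$ if its minimum is at least $\mathrm{OPT}(p)/\rho$ for every $p\ge0$. Here, accepting a large ratio saves very little.

**Theorem 6.1** *There is a $c>0$ such that, for infinitely many $m$, some feasible reverse auction with $m$ items, $m^{O(1)}$ asks, and a winner limit has the following property. Every relaxation of ratio $2^{cm}$ has size at least $2^{cm}$. This holds with and without free disposal, and whether or not asks can be accepted partially.*

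PROOF. Use Section 3 with $r=B=3$, large $\ell$, and a prime $q\in[k,2k]$. Each ticket is a seller with one ask, and at most $k$ sellers may win. Each clause has an item that is supplied by exactly its own tickets. Every feasible vector thus accepts one ticket per clause, in full.

Encode the labels in binary. For each variable $v$, order the clauses that contain it. For each consecutive pair of these clauses, each bit position, and each $\xi\in\{0,1\}$, create an item. It is supplied by the tickets of the first clause whose label at $v$ has bit $\xi$ in that position, and by the tickets of the second clause whose label at $v$ has bit $1-\xi$ there.

If the two accepted tickets agree in that position, both items are supplied exactly once. Otherwise one of them is not supplied. So the feasible vectors are exactly those selected by labelings. There are $m=O(\ell\log q)$ items and $m^{O(1)}$ asks.

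Under key $\alpha$, valid tickets ask 0 and the others ask 1. The labeling $\beta$ costs $k-\mathrm{sat}(z(\alpha,\beta))$, which is at least $2k/3$ by part 2 of Lemma 3.1. Apply Theorem 3.3 with $f_\alpha$ equal to $k$ minus the cost, and with $\theta=k-2k/(3\rho)$. It gives $S+1\ge q^\ell/(3\rho)$, and $q^\ell=2^{\Omega(m)}$. □

## 7 Conclusions and Future Research

We measured how well LPs with price-independent constraints can impose a winner limit or XOR-lists on partially acceptable bids. In combinatorial auctions with free disposal, the ratio $\rho$ and the size $2^s$ are tied by the rule $\rho!\approx m/s$. In the ranges of parts 1 and 2 of Corollary 5.5, this rule gives the best ratio up to an additive constant. With singleton bids and sufficiently many bidders, beating the standard LP costs $b^{\Omega(k)}$ inequalities. In reverse auctions, every subexponential ratio costs exponentially many.

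Three questions remain open here. At size $2^{m^\delta}$, our additive bound uses quasipolynomially many bids, and with polynomially many we obtain only the leading term. We do not know whether semidefinite programs obey the same tradeoff. Finally, our bundles are random, and structured bundles such as intervals or routes may admit much smaller formulations.

## References

[1] Egon Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[2] Abbas Bazzi, Samuel Fiorini, Sebastian Pokutta, and Ola Svensson. No small linear program approximates vertex cover within a factor $2-\epsilon$. In *FOCS*, 2015.

[3] Gábor Braun, Samuel Fiorini, Sebastian Pokutta, and David Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3), 2015.

[4] Mark Braverman and Ankur Moitra. An information complexity approach to extended formulations. In *STOC*, 2013.

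[5] Siu On Chan, James Lee, Prasad Raghavendra, and David Steurer. Approximate constraint satisfaction requires large LP relaxations. In *FOCS*, 2013.

[6] Julia Chuzhoy, Venkatesan Guruswami, Sanjeev Khanna, and Kunal Talwar. Hardness of routing with congestion in directed graphs. In *STOC*, 2007.

[7] Gérard Cornuéjols, Marshall Fisher, and George Nemhauser. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8), 1977.

[8] Marek Cygan, Łukasz Kowalik, and Mateusz Wykurz. Exponential-time approximation of weighted set cover. *Information Processing Letters*, 109(16), 2009.

[9] Irit Dinur and David Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[10] Uriel Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[11] Samuel Fiorini, Serge Massar, Sebastian Pokutta, Hans Raj Tiwary, and Ronald de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

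[12] Yuzo Fujishima, Kevin Leyton-Brown, and Yoav Shoham. Taming the computational complexity of combinatorial auctions: Optimal and approximate approaches. In *IJCAI*, 1999.

[13] Mika Göös, Rahul Jain, and Thomas Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1), 2018.

[14] Mika Göös, Shachar Lovett, Raghu Meka, Thomas Watson, and David Zuckerman. Rectangles are nonnegative juntas. In *STOC*, 2015.

[15] Mika Göös, Toniann Pitassi, and Thomas Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

[16] Dima Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

[17] Pravesh Kothari, Raghu Meka, and Prasad Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017. arXiv:1610.02704.

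[18] Noam Nisan. Bidding and allocation in combinatorial auctions. In *ACM-EC*, 2000.

[19] Prabhakar Raghavan and Clark Thompson. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 1987.

[20] Thomas Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

[21] Tuomas Sandholm and Subhash Suri. Side constraints and non-price attributes in markets. In *IJCAI Workshop on Distributed Constraint Reasoning*, 2001. Journal version in *Games and Economic Behavior*, 55(2), 2006.

[22] Grant Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *FOCS*, 2008.

[23] Aravind Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.

[24] Madhur Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *STOC*, 2009.

[25] Mihalis Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.

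[26] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.
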